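# The Price of Not Planning: Blind Multi-Robot Sensing of Stationary Fields on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that monitor a lake or a river usually learn a Gaussian Process model, plan paths that maximize an information criterion, and are then judged by the error of their map. We ask how much the model and the planning are worth when the phenomenon is stationary and the region is an obstacle-free $n\times n$ grid with free starting locations. Suppose that the combined range of $k$ robots is at least $n$. We show that polylogarithmically many times more robots, following random straight transects, come within a factor $1+\varepsilon$ of the optimal $k$-robot mean squared error, for *every* stationary Gaussian field. Neither the paths nor the estimator need the covariance. When the covariance is available for estimation, $\varepsilon$ is fixed, and a peak signal-to-noise ratio is polylogarithmic, the overhead is one logarithm, up to powers of $\log\log n$. We prove a matching lower bound for all non-adaptive paths chosen without the covariance. Finally, with no additional robots, one random plan is an $O(\log^2 2m)$-approximation for every translation-invariant monotone submodular objective, where $m$ is the number of measurements a robot can afford.

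## 1. Introduction

A robot with a limited battery can measure only a small part of its environment. Singh, Krause, Guestrin and Kaiser (2009) established the standard way to choose that part. A Gaussian Process (GP) is fitted to pilot data, a submodular information criterion is maximized along one path, and further robots are added by sequential allocation. The single-robot step now has a logarithmic approximation in polynomial time (Belgi & Nutov, 2026).

Two questions remain. First, Singh et al. evaluate their deployments by prediction error, and the guarantee does not concern that error. Variance reduction is not submodular in general (Das & Kempe, 2008), and collecting a fraction of the optimal information gives no multiplicative control of the error that is left. Second, the model must be learned before planning can begin. Their deployments used a full raster scan for this purpose.

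We address both questions for stationary fields on a square grid, by comparing the optimal plan with *blind* plans, which are drawn at random without reference to the covariance.

- **Prediction error.** If the team's combined range is at least the width of the region, random transects match the optimal error within $1+\varepsilon$, using a fleet that is larger by a polylogarithmic factor. No smoothness, isotropy or decay of correlation is assumed. The map can be computed without the covariance.
- **Information.** With the original fleet, a blind plan collects an $\Omega(1/\log^2 2m)$ fraction of the optimum for every translation-invariant monotone submodular objective.
- **A lower bound.** There are stationary fields that one informed robot maps almost perfectly, while $o(\log n/(\log\log n)^5)$ blind robots explain almost none of the variance. This matches our upper bound, up to powers of $\log\log n$, when the peak signal-to-noise ratio is polylogarithmic and the covariance is available for estimation.

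To our knowledge, no comparable guarantee on prediction error was known for general stationary covariances, even for planners that are given the model. The results are asymptotic, the constants are large, and we report no experiments.

Section 2 defines the problem and Section 3 states the results. Section 4 explains why simpler patterns fail. Section 5 bounds what any plan can achieve, Sections 6 and 7 give the algorithms, and Section 8 constructs the hard fields. Section 9 reviews related work and Section 10 concludes. All proofs are in the Appendix.

## 2. The Multi-robot Field Estimation Problem

The sensing locations are $\mathcal V=\{0,\dots,n-1\}^2$, with $n\ge2$. A *path* is a sequence of measurement locations, with repetitions allowed. It costs $c>0$ per measurement plus its Euclidean length. A *plan* $\mathcal P$ for $k$ robots consists of $k$ paths, each of cost at most $B\ge c$. A robot therefore makes at most $m=\lfloor B/c\rfloor$ measurements. Paths may start and finish anywhere.

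We write $e_\omega(x)=e^{2\pi i\omega\cdot x}$, identify $\mathbb T^2$ with $[0,1)^2$, and let $\|\omega\|$ be the sup-norm distance from $\omega$ to the integer lattice. Inner products of functions on a finite box are averages over the box. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 Quantifying Map Quality

The phenomenon $X$ is a real, centered, stationary Gaussian field on $\mathbb Z^2$ with variance one. Thus
$$\mathbb E\,X(x)X(x')=\int_{\mathbb T^2}e_\omega(x-x')\,d\mu(\omega)$$
for a symmetric probability measure $\mu$, which is otherwise arbitrary. Each measurement adds independent $N(0,\sigma^2)$ noise, with $\sigma>0$. For the measurements $y_{\mathcal P}$ of a plan, define
$$\operatorname{err}(\mathcal P)=\frac1{n^2}\sum_{x\in\mathcal V}\operatorname{Var}(X(x)\mid y_{\mathcal P}).$$
Let $\mathrm{OPT}$ be its minimum over plans for $k$ robots.

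Let $s_{\max}\le1$ be the largest eigenvalue of the covariance matrix on $\mathcal V$, divided by $n^2$. Our bounds use any known number
$$\Gamma\ \ge\ 2+km\,s_{\max}/\sigma^2,$$
which we call the *peak signal-to-noise ratio*. The choice $\Gamma=2+km/\sigma^2$ is valid for every field.

### 2.2 Submodularity

A function $f$ on finite multisets of $\mathbb Z^2$ is *monotone submodular* if $f(\emptyset)=0$ and the gain from adding a point is nonnegative and does not increase as the multiset grows. The residual $f_Z(A)=f(Z+A)-f(Z)$ has the same properties.

The information gain $\mathrm I(\mathcal P)=\frac12\log\det(I+\Sigma_{\mathcal P}/\sigma^2)$ is an example, where $\Sigma_{\mathcal P}$ is the covariance matrix at the measured locations. For a stationary field it is also translation invariant. The mutual information between visited and unvisited locations, used by Singh et al., depends on the boundary of $\mathcal V$ and is not covered by our results.

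### 2.3 Blind vs Informed Path Planning

A *blind plan* is a random plan, drawn before any measurement, whose distribution does not depend on $\mu$ or $f$. The benchmark $\mathrm{OPT}$ knows $\mu$ and has unlimited computation. Online replanning would not improve it, because the posterior variances of a known GP do not depend on the observed values.

## 3. Guarantees for Blind Plans

**Theorem 1.** *Let $kB\ge n$, $0<\varepsilon\le\frac12$ and $p=\log_2(\Gamma/\varepsilon)$. Put*
$$k^+=\lceil C\,k\,\varepsilon^{-6}p^7\log (2m)\rceil.$$
*There are blind plans with the following guarantees for every stationary Gaussian field with peak signal-to-noise ratio at most $\Gamma$.*

*(a) With $k^+$ robots, $\mathbb E\operatorname{err}(\mathcal P)\le(1+\varepsilon)\mathrm{OPT}$.*

*(b) With $O\big(k^+(p+\log(n+n\sigma))\big)$ robots, a polynomial-time estimator that uses only the data and $n,k,B,c,\sigma,\Gamma,\varepsilon$ has expected mean squared error on $\mathcal V$ at most $(1+\varepsilon)\mathrm{OPT}$.*

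*(c) Replace $\Gamma$ by $n\Gamma$ in the definition of $p$. With $O(k^+\varepsilon^{-1}\log n)$ robots and probability at least $1-1/n$, every $x\in\mathcal V$ satisfies $\operatorname{Var}(X(x)\mid y_{\mathcal P})\le(1+\varepsilon)\mathrm{OPT}$.*

Part (c) compares the worst location of the blind plan with the average location of the optimal plan, so it also covers the maximum-variance criterion. If $B\ge6n$ and $c\le B/2$, the theorem extends to prescribed starting and finishing locations: cut each path into $O(1)$ pieces of cost at most $B/2$ and add the connecting legs.

**Theorem 2.** *For all $n,k,B,c$, there is a blind plan $\mathcal P$ for $k$ robots such that*
$$\mathbb E f(\mathcal P)\ge \frac{f(\mathcal P^*)}{C\log^2(2m)}$$
*for every translation-invariant monotone submodular $f$ and every plan $\mathcal P^*$ for $k$ robots. The robots draw their paths independently.*

**Theorem 3.** *Let $\Lambda_n=\log n/(\log\log n)^5$. For infinitely many $n$, with $k=c=1$, $B=3n$ and a suitable $\sigma$, there is a family of stationary Gaussian fields with $\Gamma=(\log n)^{O(1)}$ and $\mathrm{OPT}=O(\log\log n/\log n)$ that has the following property. For every blind plan $\mathcal P$ for $k'\le\Lambda_n$ robots, some field in the family has*
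$$\mathbb E\operatorname{err}(\mathcal P)\ge1-\frac{Ck'}{\Lambda_n},\qquad \mathbb E\,\mathrm I(\mathcal P)\le \frac{Ck'}{\Lambda_n}\,\mathrm I^*,$$
*where $\mathrm I^*$ is the optimal information gain of one robot.*

In the setting of Theorem 3, with $\varepsilon$ fixed, Theorem 1(a) uses $O(\log n\,(\log\log n)^7)$ robots. In this regime, the worst-case price of not planning is therefore a factor $(\log n)^{1\pm o(1)}$ in fleet size.

## 4. A Note on Uniform Sampling

Suppose that $X$ is constant on each row, with independent values on different rows. Take $c=1$ and $B=2n$. One vertical pass achieves error at most $\sigma^2$. A scan along horizontal rows needs $n/2$ passes to reach error $1/2$. Uniformly scattered measurements also do poorly: at least $n/2$ are needed, and a tour through them typically has length of order $n^{3/2}$.

Both patterns lose a polynomial factor. Random transects avoid the first loss by having no preferred direction, and the second by keeping consecutive measurements close together.

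## 5. Spectral Decomposition: Bounding the Optimal Plan

Singh et al. decompose space into cells. We decompose the frequency domain. Define
$$\kappa(r)=\min(1+Br,\ m).$$
A finite set $F\subset[0,1)^2$ is *$K$-thin* if every half-open dyadic square of side $r\le1$ contains at most $K\kappa(r)$ of its points. The allowance grows with the side of the square, rather than its area, because a path is one-dimensional. The $K$-thin subsets of a finite set form a laminar matroid.

A *cell* is a square $\xi+[0,1/n)^2$ with corner $\xi\in\mathcal V/n$. For a set $F$ of corners, $F^\square$ is the union of their cells. For a plan with $M$ measurements, let $\phi_\omega=(e_\omega(x))_{x\in\mathcal P}\in\mathbb C^M$, with the usual Euclidean norm.

**Lemma 4.** *If $F\subset\mathbb T^2$ has at most one point per cell, then $\sum_{\omega\in F}|\langle g,e_\omega\rangle|^2\le C\|g\|^2$ for all $g:\mathcal V\to\mathbb C$.*

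**Lemma 5.** *Fix a plan for $k$ robots, a frequency square of side $r$, and $0<\eta\le\frac12$. There is a subspace of dimension at most $Ck\,\kappa(r)\log^2(1/\eta)$ that is within distance $\eta\sqrt M$ of $\phi_\omega$ for every $\omega$ in the square.*

These lemmas imply that the frequencies recovered by an optimal plan form a thin set, however its paths are shaped.

**Lemma 6.** *We have $\mathrm{OPT}\ge1/\Gamma$. Moreover, for $K=Ckp^2/\varepsilon^2$ there is a $K$-thin set $F\subset\mathcal V/n$ with*
$$\mu(\mathbb T^2\setminus F^\square)+\frac{\sigma^2|F|}{Km}\ \le\ \frac{\mathrm{OPT}}{1-\varepsilon}.$$

## 6. The Random-transect Algorithm

We now show that random transects recover any thin set of frequencies.

### 6.1 Transects

View an $N_1\times N_2$ box $G\subseteq\mathcal V$ as a torus. Its frequencies are $\widehat G=\{(a_1/N_1,a_2/N_2):0\le a_j<N_j\}$, and we write $\hat h(\xi)=\langle h,e_\xi\rangle$.

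To draw a *transect*, choose a uniform point $u$ of the corresponding continuous torus, a uniform unit vector $\theta$, and uniform times $t_1,\dots,t_m\in[0,B]$, all independently. Measure at the points $x_i=\lfloor u+t_i\theta\rfloor$, wrapped into $G$.

**Lemma 7.** *A transect can be executed by $O(1)$ robots. Let $h:G\to\mathbb C$ be fixed. Suppose $y_i=h(x_i)+\nu_i$, where, given the locations, the $\nu_i$ are independent and centered with variance at most $\sigma^2$. Then $Z(\xi)=\frac1m\sum_iy_i\overline{e_\xi(x_i)}$ has mean $\hat h(\xi)$. There are positive numbers $v(\xi)\ge\operatorname{Var}Z(\xi)$ such that every $K$-thin $F\subseteq\widehat G$ satisfies*
$$\sum_{\xi\in F}v(\xi)\le CK\log(2m)\,\|h\|^2+\sigma^2|F|/m.$$

### 6.2 Recovering a Function on a Box

**Algorithm 1: recover.** The input is noisy access to $g:G\to\mathbb C$, as in Lemma 7, together with $K\ge1$, $q\ge1$ and an odd integer $J$. Set $\tau=\sigma^2/(Km)$, $T=\lceil CK\log(2m)/\varepsilon^2\rceil$ and $g_0=0$. For $t=0,\dots,q-1$:

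1. Take $J$ fresh groups of $T$ transects. On each transect compute $Z$ for $h=g-g_t$, by subtracting $g_t$ from the measurements.
2. Average within each group. For each $\xi$, take medians of the real and imaginary parts across groups, and add $\hat g_t(\xi)$. Call the result $Y(\xi)$.
3. Use the matroid greedy algorithm to find a $K$-thin $F_t\subseteq\widehat G$ maximizing $\sum_{\xi\in F_t}(|Y(\xi)|^2-\tau)$.
4. Let $\hat g_{t+1}$ equal $Y$ on $F_t$ and zero elsewhere.

Return $g_q$. All $qJT$ transects can be drawn in advance.

**Lemma 8.** *Let $F\subseteq\widehat G$ be $K$-thin, and put $\operatorname{loss}(F)=\big(\sum_{\xi\notin F}|\hat g(\xi)|^2+\tau|F|\big)^{1/2}$. If $J\ge2+\log_2|G|+2q+2\log_2(1+\sigma)$, then*
$$\big(\mathbb E\|g-g_q\|^2\big)^{1/2}\le(1+\varepsilon)\operatorname{loss}(F)+2^{-q}(\|g\|+1).$$
*The same bound holds with $J=1$ if Step 3 is replaced by $F_t=F$.*

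### 6.3 Handling the Boundary

The field is not periodic, and the robots cannot leave $\mathcal V$. We therefore use smooth windows on tiles that shrink towards the boundary. Set $q=\lceil Cp\rceil$ and $\lambda=\lceil4q/\varepsilon\rceil$.

Call a dyadic interval $I$ of $L$ integers *admissible* if $I+[-2(L-1),2(L-1)]\subseteq[0,n-1]$. Singletons are admissible, so the maximal admissible intervals partition $\{0,\dots,n-1\}$. There are $O(1)$ of each length, because each lies within $O(L)$ of an end. Keep those with $L\ge2^{-q}n$. A *tile* is a product of two kept intervals. There are $O(q^2)$ tiles, and they cover all but an $O(2^{-q})$ fraction of $\mathcal V$.

For a kept interval $I$, put $b=1+\lfloor\varepsilon L/(2q)\rfloor$ and $d=q(b-1)\le\varepsilon L/2$. Let $\psi_I$ be the indicator of $I+[-d,0]$, convolved $q$ times with the uniform distribution on $\{0,\dots,b-1\}$. Then $0\le\psi_I\le1$, $\psi_I=1$ on $I$, and $\psi_I$ vanishes outside $I^+=I+[-d,d]$.

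**Algorithm 2: random-transect.** Let $K$ be as in Lemma 6 and put $K'=C\lambda^2K$. For each tile $R=I_1\times I_2$:

1. Let $G=I_1^+\times I_2^+$ and $\psi(x)=\psi_{I_1}(x_1)\psi_{I_2}(x_2)$.
2. Run Algorithm 1 on $g=\psi X$ with thinness parameter $K'$, multiplying each measurement by $\psi$.
3. Predict $\operatorname{Re}g_q$ on $R$.

Predict zero outside the tiles.

## 7. The Random-split Algorithm

For general submodular objectives we use spatial cells at all scales. Let $n'$ be the largest power of two not exceeding $n$, and let $\mathcal V'=\{0,\dots,n'-1\}^2$. Put $D=\max(0,\lfloor\log_2m\rfloor-1)$. Let $s$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $B/(3(D+1))$, and set $s_i=\min(n',\max(1,s2^{-i}))$.

**Algorithm 3: random-split.** Each robot chooses a uniform dyadic square of side $s_0$ in $\mathcal V'$ and explores it at depth $0$. To explore a square $Q$ at depth $i$:

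1. If $i=D$, measure at a uniform point of $Q$.
2. Otherwise, do the following twice, independently: choose a uniform dyadic subsquare of $Q$ of side $s_{i+1}$ and explore it at depth $i+1$.

The analysis applies the argument behind sequential allocation once per scale. As in that argument, the losses add rather than multiply.

## 8. Fields That Require Planning

Let $H$ be a large integer, and set
$$b=2H^4,\qquad n=b^{H+1},\qquad N=b^H,\qquad \sigma^2=1/H.$$
Given $\delta=(\delta_1,\dots,\delta_H)$ with $|\delta_i|\le b^{-i}$, consider the $N$ frequencies
$$\Omega=\Big\{\Big(\sum_{i=1}^H\frac{2a_i}{b^{i+1}},\ \sum_{i=1}^Hs_i\delta_i\Big):\ a_i\in\{0,\dots,b/2-1\},\ s_i\in\{0,1\}\Big\}.$$
This multiset is symmetric about its centroid. Let $\mu$ be uniform on its centered translate. The family in Theorem 3 consists of the *good* vectors $\delta$, those with $|\delta_i|\ge b^{-i}/H^2$ for all $i$.

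An informed robot moves from left to right and makes small vertical jumps of size about $1/(2|\delta_i|)$. These separate the two copies of the spectrum at scale $i$. A blind robot cannot tune its jumps, and it loses information at every scale.

## 9. Related Work

### 9.1 Informative Path Planning

Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation for submodular orienteering, and Singh et al. (2009) extended it to teams. Belgi and Nutov (2026) obtained a logarithmic ratio in polynomial time. These algorithms need the objective but do not need stationarity. Theorem 2 loses a further logarithm and never evaluates the objective. Its random tree is modeled on the rounding of Garg, Konjevod and Ravi (2000).

For prediction variance, Suryan and Tokekar (2020) and Dutta et al. (2023) give approximation algorithms for known squared exponential covariances. Jakkala et al. (2026) allow non-stationary covariances, but their guarantees refer to a covering problem in which each location is certified by a single measurement. Theorem 1 compares with the true optimum.

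### 9.2 Sampling Theory

Unnikrishnan and Vetterli (2013) and Gröchenig et al. (2015) study the path density needed to sample bandlimited fields with a known convex spectrum. For isolated measurements without travel costs, the power of random sampling is shown by Avron et al. (2019) and Krieg and Ullrich (2021). The former work gives one sampling distribution on an interval that is nearly optimal for all spectra. It is the closest precedent for Theorem 1.

### 9.3 Sources of the Techniques

Lemma 4 is a weak form of the large sieve, and the dimension count in Lemma 6 follows the approach of Landau (1967). Averaging over directions in Lemma 7 is the energy argument of Kaufman (1968). Algorithm 1 combines median estimation from sparse Fourier algorithms (Indyk & Kapralov, 2014) with projection onto structured supports (Baraniuk et al., 2010). Boyer, Bigot and Weiss (2019) study structured sparsity with block measurements. The tiles are products of Whitney intervals. The recursion behind Theorem 3 parallels the decay of projections of random Cantor sets (Peres & Solomyak, 2002).

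## 10. Conclusions and Future Work

For stationary Gaussian fields on an obstacle-free square grid, and teams that can cross the region, both the model and the planner can be replaced by a polylogarithmically larger fleet. At polylogarithmic peak signal-to-noise ratios and fixed accuracy, planning alone is worth one logarithm in the worst case, up to powers of $\log\log n$.

We have not optimized the exponents of $p$ and $\varepsilon$. For information, a gap of about one logarithm remains between Theorems 2 and 3. The lower bound does not cover robots that learn the covariance and replan online. Non-stationary fields and regions with obstacles lie outside our guarantees.

## APPENDIX

Symbols introduced inside a proof are local to it.

**Proof of Lemma 4.** Write each $\omega\in F$ as $\xi+\delta$, where $\xi$ is the corner of its cell. Expand
$$e_\delta(x)=\sum_{\alpha\in\mathbb N^2}\frac{(2\pi i)^{|\alpha|}}{\alpha!}(n\delta)^\alpha(x/n)^\alpha .$$
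The corners are distinct and $|(n\delta)^\alpha|\le1$. The triangle inequality and Parseval's identity give
$$\Big(\sum_{\omega\in F}|\langle g,e_\omega\rangle|^2\Big)^{1/2}\le\sum_\alpha\frac{(2\pi)^{|\alpha|}}{\alpha!}\|(x/n)^\alpha g\|\le e^{4\pi}\|g\|.\qquad\square$$

**Proof of Lemma 5.** If $\kappa(r)=m$, take all of $\mathbb C^M$. Otherwise cut each path by arclength into at most $1+Br$ groups of measurements, each of diameter at most $1/r$. Let $\omega_0$ be the center of the square. On a group containing the point $z$,
$$e_\omega(x)=e_{\omega-\omega_0}(z)\,e_{\omega_0}(x)\,e^{2\pi i(\omega-\omega_0)\cdot(x-z)}.$$
The last exponent has modulus at most $\sqrt2\pi$. A Taylor polynomial of degree $O(\log(1/\eta))$ therefore approximates the last factor within $\eta$. Take the space of vectors that equal, on each group, $e_{\omega_0}$ times a polynomial in $x$ of that degree. $\square$

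**Proof of Lemma 6.** Fix an optimal plan, with $M\le km$ measurements. On $\mathcal V$ write $X=\sum_iz_iu_i$, with $u_i$ orthonormal and $z_i$ independent of variance $s_i$. Put $a_i=\sum_{x\in\mathcal P}u_i(x)^2$. Then $\sum s_i=1$ and $\sum s_ia_i=M$. Revealing the other coefficients can only reduce the posterior variance of $z_i$. With Jensen's inequality, this gives
$$\mathrm{OPT}\ge\sum_i\frac{s_i}{1+s_ia_i/\sigma^2}\ge\frac1{1+\sum_is_i^2a_i/\sigma^2}\ge\frac1\Gamma .$$

Let $W:\mathbb C^M\to L^2(\mathcal V)$ map the measurements to the posterior mean. Then
$$\mathrm{OPT}=\int\|e_\omega-W\phi_\omega\|^2d\mu(\omega)+\sigma^2\|W\|_{\rm HS}^2.\tag{1}$$
Write the field as $Lz$ with $z$ standard Gaussian, and its measured values as $L_{\mathcal P}z$. Then $\|L\|^2=s_{\max}$ and $W=LL_{\mathcal P}^*(L_{\mathcal P}L_{\mathcal P}^*+\sigma^2I)^{-1}$. Since $t/(t^2+\sigma^2)\le1/(2\sigma)$, we have $\|W\|\sqrt M\le\sqrt\Gamma$.

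Let $S=\{\omega:\|e_\omega-W\phi_\omega\|^2\le1-\varepsilon\}$. Let $F$ consist of the corners of the cells meeting $S$, and choose one representative of $S$ in each such cell. By Markov's inequality, $\mu(\mathbb T^2\setminus F^\square)$ is at most the first term of (1) divided by $1-\varepsilon$.

*Size.* For $\omega\in S$ we have $2\operatorname{Re}\langle e_\omega,W\phi_\omega\rangle\ge\varepsilon$, so $\|W^*e_\omega\|^2\ge\varepsilon^2/(4M)$. Sum over the representatives and apply Lemma 4 to each column of $W$. This gives
$$|F|\le CM\varepsilon^{-2}\|W\|_{\rm HS}^2\le Km\|W\|_{\rm HS}^2.$$
Together with (1), this proves the stated inequality.

*Thinness.* A dyadic square of side $r\le1/n$ contains at most one corner. For $r>1/n$, the representatives of the corners in the square lie in a square of side $2r$. Let $U$ be the subspace given by Lemma 5 for that square, with $\eta=\varepsilon/(4\sqrt\Gamma)$. Each of these representatives satisfies
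$$\operatorname{dist}(e_\omega,WU)\le\sqrt{1-\varepsilon}+\varepsilon/4\le1-\varepsilon/4.$$
Its projection onto $WU$ thus has squared norm at least $\varepsilon/4$. By Lemma 4, applied to an orthonormal basis of $WU$, these squared norms sum to at most $C\dim U$. Hence there are at most $Ck\kappa(r)p^2/\varepsilon\le K\kappa(r)$ such representatives. $\square$

**Proof of Lemma 7.** *Cost.* Visit the points in order of time. In coordinate $j$, the point $\lfloor u+t\theta\rfloor$ makes unit steps at times at least $1$ apart, and wraps around at times at least $N_j$ apart. Change robots at the first step and the first wrap in each coordinate. The remaining motion has length at most $2B$ per coordinate. We obtain at most five paths of total cost at most $5B$.

Cut these greedily into maximal pieces of cost at most $B$. Each piece that does not end its path costs more than $B$ once the next move and measurement are added. No cost is counted more than twice in this way, so there are at most fifteen pieces.

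*Variance.* Write $u=U+u'$, with $U$ uniform on $G$ and $u'$ uniform on $[0,1)^2$. Let $D(\zeta)=\frac1m\sum_ie_\zeta(\lfloor u'+t_i\theta\rfloor)$. The noise-free part of $Z(\xi)$ is
$$\sum_{\zeta\in\widehat G}\hat h(\xi+\zeta)\,e_\zeta(U)\,D(\zeta).$$
Averaging over $U$ gives the stated mean, and shows that
$$\operatorname{Var}Z(\xi)\le\sum_{\zeta\ne0}|\hat h(\xi+\zeta)|^2\,\mathbb E|D(\zeta)|^2+\sigma^2/m.$$
Since the times are independent,
$$\mathbb E|D(\zeta)|^2\le\frac1m+\mathbb E\Big|\frac1B\int_0^Be_\zeta(\lfloor u'+t\theta\rfloor)\,dt\Big|^2.$$

The function $y\mapsto e_\zeta(\lfloor y\rfloor-y)$ is $\mathbb Z^2$-periodic and has modulus one. Hence $e_\zeta(\lfloor y\rfloor)=\sum_{j\in\mathbb Z^2}c_je_{\zeta+j}(y)$, with $\sum|c_j|^2=1$. By Parseval's identity in $u'$, the last expectation is at most
$$\sum_j|c_j|^2\,\mathbb E_\theta\min\big(1,\ |B(\zeta+j)\cdot\theta|^{-2}\big)\le\min\Big(1,\frac C{B\|\zeta\|}\Big).$$
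Here we used $|\zeta+j|_2\ge\|\zeta\|$, and that $\Pr(|a\cdot\theta|\le t)\le t$ for a unit vector $a$. Put $w(\zeta)=1/m+\min(1,C/(B\|\zeta\|))$ and
$$v(\xi)=\sum_{\xi'}|\hat h(\xi')|^2w(\xi'-\xi)+\sigma^2/m.$$

A ball of radius $r$ is covered by $O(1)$ dyadic squares of side $O(r)$, so it contains at most $CK\kappa(r)$ points of $F$. Also $|F|\le Km$. Summing over the radii $2^i/B$ gives, for every $\xi'$,
$$\sum_{\xi\in F}w(\xi'-\xi)\le K+CK\sum_{i\ge0}2^{-i}\min(1+2^i,m)\le CK\log(2m).$$
Parseval's identity completes the proof. $\square$

**Proof of Lemma 8.** Put $\gamma=\varepsilon/30$, $a=\operatorname{loss}(F)$ and $r_t=\|g-g_t\|$. Condition on the phases before $t$, and let $\Delta=Y-\hat g$. A subscript denotes restriction to a set of frequencies, and coefficient vectors carry the $\ell_2$ norm. Define
$$\rho=\max_\xi\frac{T\max\big((\operatorname{Re}\Delta(\xi))^2,(\operatorname{Im}\Delta(\xi))^2\big)}{16\,v(\xi)}.$$
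By Lemma 7 and the choice of $T$, every $K$-thin $F'$ satisfies
$$\|\Delta_{F'}\|^2\le\rho\gamma^2(r_t^2+\tau|F'|).\tag{2}$$
If a median has a large error, so do at least half of the groups. Chebyshev's inequality and a union bound give $\Pr(\rho>z)\le2|G|\,2^J(16z)^{-J/2}$ for $z\ge1$. Consequently
$$\mathbb E[\rho\,\mathbf 1_{\rho>1}]\le4|G|2^{-J}\le4^{-q}/(1+\sigma)^2.\tag{3}$$

The choice of $F_t$ implies
$$\|Y_{F\setminus F_t}\|^2+\tau|F_t|\le\|Y_{F_t\setminus F}\|^2+\tau|F|.$$
Add $\|\hat g_{(F\cup F_t)^c}\|^2$ to both sides, take square roots, and use the triangle inequality. With $a'=\operatorname{loss}(F_t)$, we obtain
$$a'\le a+\|\Delta_F\|+\|\Delta_{F_t}\|.$$
Step 4 also gives $r_{t+1}\le a'+\|\Delta_{F_t}\|$.

If $\rho\le1$, then (2) gives $\|\Delta_F\|\le\gamma(r_t+a)$ and $\|\Delta_{F_t}\|\le\gamma(r_t+a')$. Eliminating $a'$ yields $r_{t+1}\le(1+4\gamma)a+4\gamma r_t$.

If $\rho>1$, use $\tau|F'|\le\sigma^2$, which holds for all $K$-thin sets. This yields $r_{t+1}\le a+3\gamma\sqrt\rho\,(r_t+\sigma)$.

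Let $E_t=(\mathbb Er_t^2)^{1/2}$. By (3) and Minkowski's inequality,
$$E_{t+1}\le(1+4\gamma)a+7\gamma E_t+3\gamma2^{-q}.$$
Iterating proves the claim, since $7\gamma\le\frac12$ and $(1+4\gamma)/(1-7\gamma)\le1+\varepsilon$.

If $J=1$ and $F_t=F$, Lemma 7 directly bounds the conditional expectation of $\|\Delta_F\|^2$ by $\gamma^2(r_t^2+a^2)$. Since $r_{t+1}\le a+\|\Delta_F\|$, the same recursion holds. $\square$

**Proof of Theorem 1.** We prove the bounds with $1+C\varepsilon$; rescaling $\varepsilon$ gives the statement. Let $F$ be as in Lemma 6. Fix a tile $R$ and its box $G$, whose sides are $N_2\le N_1\le n$ without loss of generality.

*Step 1: a thin set for the tile.* Round each point of $F$ to a nearest point of $\widehat G$, coordinate by coordinate, obtaining $\widetilde F$. Every ball of radius $r$ contains at most $CK\kappa(r)$ points of $\widetilde F$:

- If $r\ge1/N_2$, their preimages lie in a ball of radius $2r$.
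- If $r<1/N_2$, the ball contains at most $3(1+2rn)$ points of $\widehat G$. Now use $n\le kB\le KB$ and $|\widetilde F|\le Km$.

Let $F_R$ be the union of the translates of $\widetilde F$ by $(a_1/N_1,a_2/N_2)$, over integers $|a_j|\le\lambda+2$. For a suitable constant in $K'$, the set $F_R$ is $K'$-thin and $|F_R|/K'\le|F|/K$.

*Step 2: leakage.* Let $\Psi_j(\zeta)=N_j^{-1}\sum_x\psi_{I_j}(x)e^{2\pi i\zeta x}$. For $g=\psi X$,
$$\mathbb E|\hat g(\xi)|^2=\int|\Psi_1(\omega_1-\xi_1)|^2\,|\Psi_2(\omega_2-\xi_2)|^2\,d\mu(\omega).$$
Parseval's identity gives $\sum_{\xi_j}|\Psi_j(\omega_j-\xi_j)|^2\le1$. The uniform distribution on $b$ consecutive integers has Fourier transform at most $1/(2b\|\zeta\|)$ in modulus, and our choice satisfies $b\ge N_j/\lambda$. Hence $|\Psi_j(\zeta)|\le(\lambda/(2N_j\|\zeta\|))^q$, and
$$\sum_{\xi_j:\ N_j\|\omega_j-\xi_j\|>\lambda}|\Psi_j(\omega_j-\xi_j)|^2\le2\cdot4^{-q}\sum_{a\ge0}\Big(\frac\lambda{\lambda+a}\Big)^2\le4\lambda4^{-q}.$$
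If $\omega\in F^\square$ and $\xi\notin F_R$, then $N_j\|\omega_j-\xi_j\|>\lambda$ for some $j$. Therefore
$$\mathbb E\operatorname{loss}(F_R)^2\le\mu(\mathbb T^2\setminus F^\square)+8\lambda4^{-q}+\frac{\sigma^2|F|}{Km}.$$
Choose the constant in $q$ so that $2^{-q}$ and $\lambda4^{-q}$ are both at most $\varepsilon/\Gamma$. By Lemma 6, the right side is then at most $(1+C\varepsilon)\mathrm{OPT}$.

*Step 3: the error.* Apply Lemma 8 conditionally on $X$, and then Minkowski's inequality over $X$. Use $\mathbb E\|g\|^2\le1$, $\mathrm{OPT}\ge1/\Gamma$, $|G|\le(1+\varepsilon)^2|R|$, and $g=X$ on $R$. We obtain
$$\frac1{|R|}\sum_{x\in R}\mathbb E|X(x)-g_q(x)|^2\le(1+C\varepsilon)\mathrm{OPT}.\tag{4}$$
Locations outside the tiles add $O(2^{-q})\le C\varepsilon\,\mathrm{OPT}$ to the mean squared error. The number of robots is
$$O(q^2)\cdot qJ\cdot O\big(K'\varepsilon^{-2}\log (2m)\big)=O\big(Jk\varepsilon^{-6}p^7\log (2m)\big).$$

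For (b), take the least odd $J$ allowed in Lemma 8. For (a), take $J=1$ and $F_t=F_R$. The transects still do not depend on $\mu$, and the posterior mean is at least as accurate as this estimator.

*Step 4: part (c).* Now $q\ge\log_2n$, so the tiles cover $\mathcal V$. Translate the plan of part (a) for $R$ by an independent uniform vector $z\in R-R$. Admissibility keeps the translated plan inside $\mathcal V$, because $d\le L-1$.

Fix $x\in R$. With probability at least $1/4$ we have $x-z\in R$, and given this event, $x-z$ is uniform on $R$. By stationarity, (4) and Markov's inequality, the translated plan gives posterior variance at most $(1+\varepsilon)(1+C\varepsilon)\mathrm{OPT}$ at $x$ with probability at least $\varepsilon/8$. Use $O(\varepsilon^{-1}\log n)$ independent copies for each tile. Further measurements never increase a posterior variance, so a union bound over $x$ finishes the proof. $\square$

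**Proof of Theorem 2.** *Feasibility.* At depth $i$, the two subpaths are joined by a move of length at most $\sqrt2(s_i-1)\le\sqrt2s2^{-i}$. Total travel is at most $\sqrt2Ds\le B/2$. If $D>0$, sensing costs $2^Dc\le B/2$. If $D=0$, the whole path costs $c\le B$.

*A random comparison set.* Translate $\mathcal P^*$ by a uniform vector in $\mathcal V'$ and reduce it modulo $n'$, obtaining a multiset $A$. This splits $\mathcal P^*$ into at most nine rigidly translated parts, so $f(A)\ge f(\mathcal P^*)/9$.

Put $x_i=k2^i(s_i/n')^2$ and $L=28(D+1)$. A path meets at most $4(1+B/s_i)$ dyadic squares of side $s_i$. By symmetry, each such square $Q$ satisfies
$$\Pr(A\cap Q\ne\emptyset)\le Lx_i.\tag{5}$$
Indeed, this is trivial if $s_i=n'$, and otherwise $B/s_i\le6(D+1)2^i$.

*Induction over scales.* Let $Z_Q$ be the output of exploring $Q$ at depth $i$, independently of $A$. We claim that every monotone submodular $g$ satisfies
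$$\mathbb E g(A\cap Q)\le(D-i+1)\,Lx_i\,\mathbb Eg(Z_Q).\tag{6}$$
For $i=D$, each point has expected multiplicity at most $km/n'^2\le4k2^D/n'^2$ in $A$, so subadditivity gives (6).

For $i<D$, write $Z=Z_Q=Z'+Z''$ for the two independent explorations, and let $Z'''$ be a third. Summing over the subsquares $Q'$ of side $s_{i+1}$,
$$g(A\cap Q)\le\mathbf 1_{A\cap Q\ne\emptyset}\,g(Z)+\sum_{Q'}g_Z(A\cap Q').$$
The number of subsquares times $x_{i+1}$ equals $2x_i$. Apply (5), and the induction hypothesis to $g_Z$ for each fixed $Z$. This gives
$$\mathbb Eg(A\cap Q)\le Lx_i\,\mathbb Eg(Z)+(D-i)Lx_i\cdot2\,\mathbb Eg_Z(Z''').$$
Diminishing returns give $2\,\mathbb Eg_Z(Z''')\le\mathbb Eg(Z')+\mathbb Eg_{Z'}(Z'')=\mathbb Eg(Z)$. This proves (6).

*The team.* Let $\mathcal P$ be the blind plan, and let $Z$ now be the path of one further independent robot. Apply (6) at depth $0$ to $f_{\mathcal P}$ and sum over the squares. Diminishing returns give $k\,\mathbb Ef_{\mathcal P}(Z)\le\mathbb Ef(\mathcal P)$, so
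$$\mathbb Ef(A)\le\mathbb Ef(\mathcal P)+(D+1)Lk\,\mathbb Ef_{\mathcal P}(Z)\le\big(1+28(D+1)^2\big)\mathbb Ef(\mathcal P).\qquad\square$$

**Proof of Theorem 3.** We use the notation of Section 8, where $H=\Theta(\log n/\log\log n)$. For a plan, let $\Phi$ have columns $\phi_\omega$, $\omega\in\Omega$, and put $A=\Phi^*\Phi/(\sigma^2N)$. Let $v_x$ be the row vector $(e_\omega(x))_{\omega\in\Omega}$. Centering $\Omega$ only multiplies rows by unit scalars, so
$$\mathrm I(\mathcal P)=\tfrac12\log\det(I+A),\qquad\operatorname{Var}(X(x)\mid y_{\mathcal P})=\tfrac1Nv_x(I+A)^{-1}v_x^*.\tag{7}$$

For good $\delta$, any two frequencies differ by at least $2/n$ in some coordinate. Lemma 4 then bounds the norm of their Gram matrix on $\mathcal V$ by $C$. It follows that $s_{\max}\le C/N$, so $\Gamma=O(bH)$ is valid. It also follows that
$$1-\operatorname{err}(\mathcal P)\le\frac CN\operatorname{tr}\big(A(I+A)^{-1}\big)\le\frac CN\,\mathrm I(\mathcal P).\tag{8}$$

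*Step 1: the informed robot.* Let $\delta$ be good, and let $w_i\le H^2b^i$ be an integer nearest to $1/(2|\delta_i|)$. Visit, from left to right, the $N$ points
$$\Big(\sum_i(t_i+f_ib/2)b^i,\ \sum_if_iw_i\Big),\qquad t_i\in\{0,\dots,b/2-1\},\quad f_i\in\{0,1\}.$$
They lie in $\mathcal V$. The bit $f_i$ changes at most $2b^{H-i}$ times, so vertical travel is at most $2H^3b^H\le n$. Horizontal travel and sensing each cost at most $n$. The path is therefore feasible.

For fixed bits $f_i$, distinct horizontal frequencies are orthogonal on these points. To see this, take the largest $i$ at which their digits $a_i$ differ; the sum over $t_i$ vanishes. Hence $\Phi/\sqrt N$ has the same extreme singular values as $W_1$, where
$$W_j=2^{-(H-j+1)/2}\Big[\exp\Big(2\pi i\sum_{l\ge j}f_lw_l\sum_{l\ge j}s_l\delta_l\Big)\Big]_{f,s},\qquad W_{H+1}=[1].$$
We have $w_j\delta_j=\pm\frac12+O(1/b)$ and $|w_j\sum_{l>j}s_l\delta_l|\le2H^2/b$. The block of $W_j$ indexed by $(f_j,s_j)$ is therefore
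$$2^{-1/2}(-1)^{f_js_j}D^{s_j}W_{j+1}E_{f_js_j},$$
where $D$ is diagonal unitary and $\|E_{f_js_j}-I\|\le CH^2/b$.

If every $E_{f_js_j}$ were $I$, then $W_j$ would be a unitary matrix times $\operatorname{diag}(W_{j+1},W_{j+1})$. Each step thus changes the extreme singular values by at most $CH^2\|W_{j+1}\|/b$. Since $H^3/b\to0$, all singular values of $W_1$ are at least $1/2$ for large $H$. So $A\succeq(H/4)I$, and (7) gives
$$\mathrm{OPT}\le4/H,\qquad \mathrm I^*\ge N.$$

*Step 2: merging two spectra.* Fix any plan for $k'\le H$ robots. For a multiset $S$ of frequencies, put
$$K_S=\frac1{\sigma^2N}\sum_{\omega\in S}\phi_\omega\phi_\omega^*,\qquad Q_S=K_S(I+K_S)^{-1},\qquad\ell(S)=\log\det(I+K_S).$$
Then $\operatorname{tr}K_S\le\beta|S|$ with $\beta=3H^2b$, and translating $S$ does not change $\ell(S)$. We have the identity
$$I+K_S+K_{S'}=(I+K_S)(I-Q_SQ_{S'})(I+K_{S'}).$$
The eigenvalues of $Q_SQ_{S'}$ lie in $[0,1)$. Hence, for the multiset union,
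$$\ell(S\uplus S')\le\ell(S)+\ell(S')-\operatorname{tr}(Q_SQ_{S'}).\tag{9}$$
For $t\ge0$ and $a\ge1$, we have $\log(1+t)\le(1+\log(1+a^2))\frac t{1+t}+\frac ta$, as one checks separately for $t\le a^2$ and $t>a^2$. Taking $a=\beta H$ gives
$$\ell(S)\le C\log H\cdot\operatorname{tr}Q_S+|S|/H.\tag{10}$$

*Step 3: the loss at one scale.* Draw $\delta_i=u_i-u_i'$, with all $u_i,u_i'$ independent and uniform on $[0,b^{-i}]$. Let $\Omega_i$ be defined like $\Omega$, using only the indices $i,\dots,H$. Thus $|\Omega_i|=nb^{-i}$ and $\Omega_{H+1}=\{0\}$. Let $S$ be the half of $\Omega_i$ with $s_i=0$. It is a union of translates of $\Omega_{i+1}$ and does not depend on $\delta_i$.

Condition on $\delta_j$ for $j>i$, and let $R=\mathbb E_{u_i}Q_{S+(0,u_i)}$. Up to translation, $\Omega_i$ is the union of the independent translates $S+(0,u_i)$ and $S+(0,u_i')$. By (9),
$$\mathbb E_{\delta_i}\ell(\Omega_i)\le2\ell(S)-\operatorname{tr}R^2.\tag{11}$$

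All these translates lie in one square of side $O(b^{-i})$. Apply Lemma 5 to it with $\eta^2=1/(\beta H)$. Let $\Pi$ be the projection onto the resulting subspace, whose dimension is at most $Ck'|S|\log^2H$. Since $Q_{S'}\preceq K_{S'}$ for every $S'$,
$$\operatorname{tr}((I-\Pi)R)\le\eta^2\beta|S|=|S|/H.$$
Also $\operatorname{tr}R=\operatorname{tr}Q_S$. The Cauchy–Schwarz inequality and (10) now give
$$\operatorname{tr}R^2\ge\frac{(\operatorname{tr}\Pi R)^2}{\operatorname{rank}\Pi}\ge\frac{|S|}{Ck'\log^4H}\Big(\frac{\ell(S)}{|S|}-\frac{C_0\log H}H\Big)_+^2\tag{12}$$
for an absolute constant $C_0$.

*Step 4: summing the losses.* Let $z_i=\mathbb E\ell(\Omega_i)/|\Omega_i|$, and let $z_i'=\mathbb E\ell(S)/|S|$ for the set $S$ of Step 3. By (9), $z_i\le z_i'\le z_{i+1}$.

Suppose that $z_1\ge2C_0\log H/H$. Then the same bound holds for every $z_i'$. By (11), (12) and Jensen's inequality, $z_i\le z_i'-z_i'^2/(Ck'\log^4H)$. This implies
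$$\frac1{z_i}\ge\frac1{z_{i+1}}+\frac1{Ck'\log^4H}.$$
Summing over $i$ gives $z_1\le Ck'\log^4H/H$. This bound also holds if the supposition fails.

Thus every fixed plan has $\mathbb E_\delta\,\mathrm I(\mathcal P)\le CNk'\log^4H/H$. The vector $\delta$ is good with probability at least $1-2/H$. Averaging over any blind plan, we find a good $\delta$ for which
$$\mathbb E\,\mathrm I(\mathcal P)\le CNk'\log^4H/H\le CNk'/\Lambda_n.$$
Since $\Lambda_n\le H$ for large $n$, the theorem follows from (8) and $\mathrm I^*\ge N$. $\square$
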